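# On the Number of Inequalities under the Mangasarian–Fromovitz Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a constraint set of dimension $d\ge2$ be given by finitely many $C^1$ equations and inequalities satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) everywhere, with some inequality binding somewhere. We study the least number $\sigma$ of $C^1$ inequalities which, together with the same equations, describe the set without losing MFCQ. A local invariant $\mu$, which counts limiting normals with multiplicity, is shown to satisfy $\mu\le\sigma\le(d-1)(\mu-1)+1$. For $d\le3$, one has $\sigma=\mu$. For every $d\ge4$ and every even $\mu$, there is a set with $\sigma>d\mu/4$. If the set can be described locally under the linear independence constraint qualification (LICQ), then $\sigma\le d$. A simple $n$-polytope needs exactly $n$ smooth inequalities under MFCQ, whereas for $n\ge4$ no bound in terms of $n$ exists under LICQ.

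**Key Words.** Constraint qualifications, minimal descriptions of constraint sets, limiting normals, constraint aggregation, Borsuk–Ulam theorem.

## 1. Introduction

A constraint qualification is a property of the functions describing a feasible set, and one set has many descriptions. Henrion (Ref. 1) compared LICQ and MFCQ from this point of view. He showed that, under MFCQ, a single inequality suffices near every point of an open and dense part of the boundary. We ask how many inequalities are needed for the whole set if MFCQ is to be kept. The qualification is what gives the question content, since every closed set is described by one $C^\infty$ inequality.

Local changes of description that establish MFCQ are studied in Refs. 2 and 3. The closest results on the number of inequalities concern polynomials. An $n$-dimensional polyhedron is described by $n$ polynomial inequalities (Ref. 4 for simple polytopes, Ref. 5 in general). A bounded polynomial system with at most $k$ simultaneously binding inequalities can be replaced by $k+1$ inequalities (Ref. 5). These constructions do not preserve MFCQ, and Corollary 2.1 below shows that no polynomial construction with such bounds can. We know of no earlier result on the least number under MFCQ.

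We attach to the set an integer $\mu$, defined locally and without reference to a description. In dimensions two and three, $\mu$ is exactly the least number of inequalities, so $k$ inequalities suffice globally as soon as they suffice near each point. From dimension four on, this fails for a topological reason. The integer $\mu$ still determines the answer up to a factor of at most $d-1$, and a factor linear in $d$ is unavoidable. We also give a formula which reduces the number of inequalities of any system to the largest number that bind simultaneously. It follows that LICQ and MFCQ, although close in the local sense of Ref. 1, are arbitrarily far apart in the size of their global descriptions.

The proofs translate the question into a coloring problem for limiting normals. Its model is the coloring of fixed-point-free involutions (Ref. 6). Here, however, the number of normals varies from point to point, and distinct normals may merge.

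## 2. Results

Consider

$$M=\{z\in\mathbb R^n\mid h_j(z)=0,\ j=1,\dots,p,\ \ g_i(z)\ge0,\ i=1,\dots,s\},\tag{1}$$

where $h_j,g_i\in C^1(\mathbb R^n,\mathbb R)$. Write $I(z)=\{i\mid g_i(z)=0\}$ and $M^0=\{z\in M\mid I(z)\ne\emptyset\}$. LICQ at $z$ means that the gradients $Dh_j(z)$ and $Dg_i(z)$, $i\in I(z)$, are linearly independent. MFCQ means that $Dh(z)$ has rank $p$ and that some $\xi\in\ker Dh(z)$ satisfies $Dg_i(z)\xi>0$ for all $i\in I(z)$.

Except in Theorem 2.2, we assume that MFCQ holds on all of $M$, that $M^0\neq\emptyset$, and that $d:=n-p\ge2$. The regular solutions of $h=0$ form an orientable $d$-dimensional $C^1$ manifold $X$. We use two results of Ref. 1, namely its Lemma 2.2 and its Theorem 2.1 in the form given in its Section 3.

**(H1)** Near $z^0\in M^0$, there are $C^1$ coordinates centered at $z^0$ in which $X$ is the subspace of points $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and $g_i\ge0$ becomes $t\ge\phi_i(y)$ with $\phi_i\in C^1$, for $i\in I(z^0)$.

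**(H2)** The set $R$ of points of $M^0$ near which $M$ is described by $h=0$ and one inequality, with LICQ, is open and dense in $M^0$.

We put $\phi=\max_i\phi_i$. Locally, $M^0$ is the graph of $\phi$, so it is a topological manifold of dimension $d-1$.

**Definition 2.1.** An *MFCQ description* of $M$ is a finite system of $C^1$ inequalities on $\mathbb R^n$ which, together with $h=0$, defines $M$ and satisfies MFCQ on $M$. The least number of inequalities in such a description is denoted by $\sigma(M)$.

**Definition 2.2.** For $z\in R$, let $\nu(z)\in T_zX$ be the inner unit normal of $M$. Let $\Gamma$ be the closure of $\{(z,\nu(z))\mid z\in R\}$, with projection $\pi:\Gamma\to M^0$. For $G\subseteq\Gamma$, write $G_z=G\cap\pi^{-1}(z)$ and $G|Y=G\cap\pi^{-1}(Y)$. A *sheet* is a subset of $\Gamma$ on which $\pi$ is injective. An *$N$-coloring* of $G$ is a cover of $G$ by $N$ sheets that are closed in $G$, called colors.

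The map $\pi$ is proper, and it is onto by (H2). For $i\in I(z)$, let $\nu_i(z)$ be the normalized projection of $Dg_i(z)$ onto $T_zX$. The graph of $\nu_i$ is closed, and $\nu_i(z)=\nu(z)$ if $z\in R$. Hence

$$\Gamma_z\subseteq\{(z,\nu_i(z))\mid i\in I(z)\}.\tag{2}$$

Thus an MFCQ description with $N$ inequalities yields an $N$-coloring of $\Gamma$, and a local description yields a local coloring.

In the coordinates of (H1), we represent a point of $\Gamma$ by $(y,v)$, where the normal corresponds to a positive multiple of $dt-v\cdot dy$. By (2), $v=D\phi_i(y)$ for some $i$ with $\phi_i(y)=\phi(y)$. Therefore

$$\phi(x)\ge\phi(y)+v\cdot(x-y)-o(|x-y|),\tag{3}$$

uniformly for $x,y$ in a small closed ball and $(y,v)\in\Gamma$. This is the familiar estimate for lower-$C^1$ functions (Ref. 7).

**Definition 2.3.** For $w:G\to\{1,2,\dots\}$ and finite $Q\subseteq G$, put $w(Q)=\sum_{q\in Q}w(q)$. We call $w$ a *weight* if every $q\in G$ has a neighborhood $U$ such that

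$$w(U\cap G_z)\le w(q)\qquad\text{for all }z.$$

Let $m_G$ be the pointwise minimum of all weights on $G$, and put $\mu_G(z)=m_G(G_z)$. The *multiplicity* of $M$ is $\mu(M)=\max_z\mu_\Gamma(z)$. We write $m=m_\Gamma$.

We record three properties.

**(P1)** Given an $N$-coloring of $G$, the number of colors containing $q$ is a weight: take $U$ disjoint from all other colors. So weights exist, and $\mu_G\le N$. Moreover, $m_G$ is itself a weight, as one sees by using at $q$ a weight that attains the minimum there.

**(P2)** If $G'\subseteq G$, then $m_{G'}\le m_G$ on $G'$, by restriction. Equality holds if $G'$ is open in $G$, because the function equal to $m_{G'}$ on $G'$ and to $m_G$ elsewhere is then a weight. In this sense multiplicity is local.

**(P3)** Let $Y\subseteq M^0$ be open, let $G$ be closed in $\Gamma|Y$, and let $\zeta\in Y$. Choose small disjoint neighborhoods $U_q$ of the points $q\in G_\zeta$. By properness, they cover $G_z$ for $z$ near $\zeta$. We call $U_q\cap G_z$ the *cluster* of $q$ over $z$. Its weight with respect to $m_G$ is at most $m_G(q)$. Hence $\mu_G$ is upper semicontinuous. If $\mu_G(z)=\mu_G(\zeta)$, then each cluster has weight exactly $m_G(q)$, and in particular is nonempty.

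For instance, in Example 2.1 of Ref. 1 there is one limiting normal at the origin. Its weight is two, because corners accumulate there.

**Lemma 2.1.** The number $\sigma(M)$ is the least $N$ for which $\Gamma$ has an $N$-coloring. In particular, $\mu(M)\le\sigma(M)$.

**Proof.** By (2) and (P1), it remains to construct a description from a coloring. A closed sheet is the graph of a continuous normal field over a closed set $F\subseteq M^0$. We first find $\tilde g\in C^1(\mathbb R^n,\mathbb R)$ which vanishes on $F$, is positive on $M\setminus F$, and whose projected gradient on $F$ is a positive multiple of this field. These properties survive a partition of unity, and away from $F$ we may take $\tilde g=1$. So we work in the coordinates (H1) at a point of $F$.

Let $B$ be a small closed ball about $0$, and let $K=\{y\in B\mid(\phi(y),y)\in F\}$. The sheet gives a continuous function $v$ on $K$. Applying (3) at both $x$ and $y$, we obtain

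$$\phi(x)-\phi(y)-v(y)\cdot(x-y)=o(|x-y|),$$

uniformly for $x,y\in K$. By Whitney's extension theorem (Ref. 8), there is $\psi\in C^1(\mathbb R^{d-1},\mathbb R)$ with $\psi=\phi$ and $D\psi=v$ on $K$.

Let $\delta=\operatorname{dist}(\cdot,K)$. Using (3) at a nearest point of $K$ gives $\psi-\phi\le\delta\,\omega(\delta)$ on $B$, for a continuous, strictly increasing $\omega$ with $\omega(0)=0$. Take a regularized distance $\Delta$ (Ref. 9, Chapter VI), that is, a function with $2\delta\le\Delta\le C\delta$ which is smooth and has bounded gradient off $K$. Then $\eta=\int_0^\Delta\omega(\tau)\,d\tau$ is $C^1$, vanishes with its gradient on $K$, and exceeds $\delta\,\omega(\delta)$ off $K$. Hence $\tilde g=t-\psi(y)+\eta(y)$ has the required properties.

An $N$-coloring now gives functions $\tilde g_1,\dots,\tilde g_N$. By (2), an MFCQ vector for (1) is also one for the new system. The set $M'=\{h=0,\ \tilde g_1\ge0,\dots,\tilde g_N\ge0\}$ contains $M$, and we claim that the two sets agree near $M$. This is clear near $M\setminus M^0$. Near $z^0\in M^0$, the functions $\tilde g_c$ binding at $z^0$ are strictly increasing in $t$. Since $\pi$ is onto, one of them vanishes at any given nearby point $(\phi(y),y)$. It is then negative at the nearby points $(t,y)$ with $t<\phi(y)$, which proves the claim.

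Consequently, $M'\setminus M$ is closed. Choose a smooth $\chi\ge0$ equal to $1$ on $M'\setminus M$ and to $0$ near $M$. The replacement

$$\tilde g_1\ \longmapsto\ \tilde g_1-\chi\,(1+\tilde g_1^{\,2})\tag{4}$$

removes $M'\setminus M$, creates no feasible points, and changes nothing near $M$. □

The next lemma constructs colorings when normals do not merge. We use topological dimension, with $\dim\emptyset=-1$, and four facts about separable metric spaces (Ref. 10, Chapters II–IV).

- A space of dimension at most $l$, $l\ge0$, is the union of two sets of dimensions at most $0$ and $l-1$.
- A countable union of $F_\sigma$ subsets of dimension at most $l$ has dimension at most $l$.
- If $\dim P\le0$ and a closed set $K$ lies in an open set $U$, then there is an open $W$ with $K\subseteq W\subseteq\operatorname{cl}W\subseteq U$ and $\partial W\cap P=\emptyset$.
- A subset of an $l$-manifold with empty interior has dimension at most $l-1$.

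For an integer $e\ge0$, call an upper semicontinuous function $u:T\to\{0,1,\dots\}$ *$e$-thin* if $\dim\{u\ge j\}\le e-j$ for $0\le j\le e+1$. Such a function satisfies $u\le e$. For double covers, constant lists, and $u=0$, the lemma gives the known bound $e+2$ for involutions (Ref. 6).

**Lemma 2.2.** Let $\rho:E\to T$ be a continuous, locally injective map with finite fibers between locally compact separable metric spaces, and let $u$ be $e$-thin on $T$. Let each $x\in E$ have a nonempty list $L(x)\subseteq\{1,\dots,N\}$, the sets $\{x\mid c\in L(x)\}$ being open. Suppose that, in each fiber $\rho^{-1}(z)$, any two lists are equal or disjoint, and a list shared by $b\ge2$ points has at least $b+e-u(z)$ elements. Then $E$ is covered by closed sets $E_c\subseteq\{x\mid c\in L(x)\}$, $c=1,\dots,N$, on each of which $\rho$ is injective.

**Proof.** We begin with a general position argument. Given an $e$-thin function $u'$, split each set $\{u'=j\}$ into a part $P_j$ of dimension at most $0$ and a part of dimension at most $e-j-1$. Put $P=\bigcup_jP_j$. The level sets of $u'$ are $F_\sigma$, so

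$$\dim P\le0,\qquad \dim(\{u'\ge j\}\setminus P)\le e-j-1\quad(0\le j\le e).$$

It follows that $u'+1_F$ is $e$-thin for every closed $F$ disjoint from $P$.

Choose a countable, locally finite family of open sets $O_\alpha\subseteq E$, with compact closures on which $\rho$ is injective, and compact sets $K_\alpha\subseteq O_\alpha$ covering $E$. We construct open sets $W_1,W_2,\dots$ and colors $c_1,c_2,\dots$. Stage $\alpha$ adds finitely many sets with closures in $O_\alpha$, after which $K_\alpha$ is covered. With $D_i=\operatorname{cl}W_i\setminus\bigcup_{j<i}W_j$, we maintain these conditions:

(i) $c_i\in L(x)$ for $x\in D_i$;

(ii) $c_i\ne c_j$ whenever $D_i$ and $D_j$ contain distinct points of one fiber;

(iii) $u_i:=u+\sum_{j\le i}1_{\rho(\partial W_j)}$ is $e$-thin.

Suppose that $W_1,\dots,W_i$ were built before stage $\alpha$. Say that $c$ is *blocked* at $x$ if another point of the fiber of $x$ lies in some $D_j$ with $j\le i$ and $c_j=c$. The set where $c$ is blocked is closed, by compactness of the $D_j$ and local injectivity.

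Let $z=\rho(x)$, and let $b$ points of this fiber share the list $L(x)$. Only these points can block a color of $L(x)$, so none is blocked if $b=1$. A point lying in $l$ of the sets $D_j$ lies on $\partial W_j$ for at least $l-1$ of these indices, and each $\operatorname{cl}W_j$ meets the fiber at most once. Hence the number of blocked colors of $L(x)$ is at most

$$b-1+u_i(z)-u(z)\le b-1+e-u(z).$$

Some color is therefore listed and unblocked on a neighborhood of $x$.

Cover $K_\alpha$ by finitely many compact sets, each contained in such a neighborhood within $O_\alpha$. Enclose them, one after another, in open sets $W$ with closures in the respective neighborhoods, and give each $W$ the respective color. Since $\rho$ embeds $\operatorname{cl}O_\alpha$, we can make $\partial W$ miss $\rho^{-1}(P)$, where $P$ belongs to the current function in (iii). This preserves (iii). Conditions (i) and (ii) persist by the choice of colors and the injectivity of $\rho$ on $O_\alpha$.

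The sets $D_i$ form a locally finite closed cover of $E$. Put $E_c=\bigcup_{c_i=c}D_i$. □

The following lemma is special to dimension three.

**Lemma 2.3.** Let $d=3$, and let $Z\subseteq M^0$ be locally compact. Let $H_z\subseteq\Gamma_z$ depend continuously on $z\in Z$ in the Hausdorff metric, with $\#H_z\ge2$. Then $H=\bigcup_zH_z$ *splits*: it is the disjoint union of two relatively closed sets, each of which meets every $H_z$.

**Proof.** Near any point of $Z$, a splitting is obtained by separating the points near one element of the fiber from the rest. We must glue these local splittings.

*Step 1. Local structure of $Z$.* Use (H1) at $z^0\in Z$, and identify $M^0$ locally with the $y$-plane. Let $v^1\ne v^2$ represent elements of $H_{z^0}$. As $x,y\in Z$ tend to $0$, both $H_x$ and $H_y$ contain elements tending to $v^j$. So (3) gives

$$\phi(x)-\phi(y)=v^j\cdot(x-y)+o(|x-y|),\qquad j=1,2.\tag{5}$$

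Rotate the plane so that $v^1-v^2$ is parallel to the second axis. Then (5) gives $x_2-y_2=o(|x-y|)$. Near $0$, the set $Z$ is therefore the graph of a Lipschitz function over a closed subset of the first axis, and it is tangent to that axis at $0$.

*Step 2. On every arc in $Z$, one has $\#H_z=2$.* The condition $\#H_z\ge3$ is open. It thus suffices to find, in an arbitrary arc $J\subseteq Z$, a point with $\#\Gamma_z\le2$. Near a point of $J$ where $\#I(z)$ is least, $I(z)$ is constant on $J$. Choose an interior point of such a subarc, and use the coordinates of Step 1 there.

All $\phi_i$ agree on $J$ near $0$, so the numbers $\partial_1\phi_i(0)$ coincide. Above the graph $J$ and near $0$, only indices with maximal $\partial_2\phi_i(0)$ can be active. Below it, only those with minimal $\partial_2\phi_i(0)$ can be active. Since $J\cap R=\emptyset$, there are at most two limiting normals at $0$.

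*Step 3. Over a simple closed curve $C\subseteq Z$, the double cover $H|C$ is trivial.* The two normals $\nu,\nu'$ in $H_z$ are distinct and, by MFCQ, not opposite. By (5), all limiting secant directions of $Z$ at $z$ are orthogonal to both. They are therefore parallel to the cross product $\nu\times\nu'$ in the oriented space $T_zX$.

Orient $C$. By Step 1, its forward unit secants have a limit $\tau(z)$ as both endpoints tend to $z$, and so $\tau$ is continuous. Ordering the two normals so that $(\nu\times\nu')\cdot\tau>0$ trivializes the cover.

*Step 4. Gluing.* Call a point of $Z$ *inner* if it has a neighborhood in $Z$ homeomorphic to $\mathbb R$. The boundary of a closed subset of $\mathbb R$ is nowhere dense. So, by Step 1, $Z$ has a base of relatively compact open sets whose boundaries consist of at most two inner points. Choose a countable, locally finite cover by such sets $U_j$, so small that $\operatorname{cl}U_j$ embeds in $\mathbb R$ and $H$ splits over it.

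Surround the points of the closed discrete set $\bigcup_j\partial U_j$ by open arcs $J_\beta$. Choose them so that their closures are disjoint compact arcs of inner points and form a locally finite family. In $Z^*=Z\setminus\bigcup_\beta J_\beta$, each set $U_j\cap Z^*$ is compact and open. Hence $Z^*$ is the disjoint union of a locally finite family of compact sets $K_\alpha$, each contained in some $U_j$.

Each $K_\alpha$ contains finitely many endpoints of the arcs $J_\beta$. Distinct components of a compact metric space can be separated by open and closed sets. After subdividing, we may therefore assume that all endpoints in $K_\alpha$ lie in one component of $K_\alpha$, which is an arc or a point.

Form the multigraph with vertices $K_\alpha$ and edges $J_\beta$, and fix an ordered splitting over each vertex. By Step 2, $H$ is a trivial double cover over $\operatorname{cl}J_\beta$. Give this edge the sign $+1$ if the orderings at its ends match, and $-1$ otherwise. A cycle of the multigraph yields a simple closed curve in $Z$, so its signs have product $+1$ by Step 3. Reversing orderings along a spanning forest thus makes all signs positive. The splittings now agree on the locally finite closed cover $\{K_\alpha,\operatorname{cl}J_\beta\}$ and define a splitting of $H$. □

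Before the main theorem, we show what changes in higher dimensions.

**Example 2.1.** Let $p=0$, $d\ge4$, and $l=\lfloor d/2\rfloor-1$. Since $2l+1\le d-1$, the projective space $\mathbb{RP}^l$ embeds smoothly in the open unit ball of $\mathbb R^{d-1}$. Its normal bundle has rank greater than $l$. So the bundle of linear maps from the tautological line bundle to the normal bundle has a nowhere vanishing section. This gives a smooth map $\xi:S^l\to\mathbb R^{d-1}\setminus\{0\}$ such that $\xi(x)$ is normal at $[x]$ and $\xi(-x)=-\xi(x)$.

Let $\operatorname{pr}$ be the projection of a tubular neighborhood within the ball. Let $\chi\ge0$ be smooth, with compact support in this neighborhood and equal to $1$ near $\mathbb{RP}^l$. Put

$$f(y)=\chi(y)\,\big|\xi(x)\cdot(y-\operatorname{pr}y)\big|,\qquad[x]=\operatorname{pr}y,$$

and $f=0$ elsewhere. Locally, $f=\max(\tilde f,-\tilde f)$ with $\tilde f$ smooth. Multiplying these local functions by cutoff functions with values in $[0,1]$, we can write $f=\max_cf_c$ with finitely many $C^\infty$ functions supported in the open unit ball. Thus the epigraph of $f$ has an MFCQ description, and *two inequalities suffice near each of its points*.

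The map $x\mapsto([x],\xi(x))$ sends $S^l$ continuously into $\Gamma$, and it sends antipodal points to distinct points of one fiber. By the Lusternik–Schnirelmann form of the Borsuk–Ulam theorem (Ref. 11), one of any $l+1$ closed sets covering $S^l$ contains an antipodal pair. So at least $l+2$ colors meet the image of the sphere, and *at least $\lfloor d/2\rfloor+1$ inequalities are needed globally*.

This effect can be multiplied. Take distinct unit vectors $a_1,\dots,a_j\in\mathbb R^{d-1}$. In the open cone where $a_i\cdot y$ is the unique largest of the numbers $a_1\cdot y,\dots,a_j\cdot y$, choose disjoint closed balls $B_{ir}$, $r=1,2,\dots$, which avoid $0$ and tend to $0$. Denote their centers by $y_{ir}$ and their radii by $\rho_{ir}$. Let $M$ be the epigraph of the maximum of the finitely many functions

$$\phi_{ic}(y)=a_i\cdot y+\sum_r \exp(-1/\rho_{ir})\,f_c\big((y-y_{ir})/\rho_{ir}\big).$$

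The series converge with all derivatives, so this is an MFCQ description of class $C^\infty$. Over each $B_{ir}$, the set $\Gamma$ contains a sphere as above. As $r\to\infty$, these spheres converge to $q_i=(0,a_i)$. By (2), $\Gamma_0=\{q_1,\dots,q_j\}$.

Pairs of distinct points in a common fiber converge to $q_i$, so $m(q_i)\ge2$. Conversely, (P1) and (P2) give $\mu_\Gamma\le2$ over the balls. Over the remaining points $y\ne0$, the set is locally polyhedral, and its normals are given by distinct vectors $a_i$, each of weight one. So the function equal to $2$ on $\Gamma_0$ and to $m$ elsewhere is a weight, and $\mu(M)=2j$.

In any coloring, only colors containing $q_i$ occur near $q_i$. Hence each $q_i$ lies in at least $l+2$ colors, and

$$\sigma(M)\ge j\,(\lfloor d/2\rfloor+1)>\tfrac d4\,\mu(M).\tag{6}$$

**Theorem 2.1.** Let MFCQ hold at all points of the set $M$ in (1), with $M^0\neq\emptyset$ and $d=n-p\ge2$.

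(a) One has $\mu(M)\le\sigma(M)\le(d-1)(\mu(M)-1)+1$.

(b) If $d\le3$, then $\sigma(M)=\mu(M)$. In particular, if $k$ inequalities suffice under MFCQ near each point, then $k$ suffice globally.

(c) If $M$ has a local description by $h=0$ and inequalities satisfying LICQ near each point of $M^0$, then $\sigma(M)\le d$.

(d) Both assertions of (b) fail for every $d\ge4$. For each such $d$ and each even $k\ge2$, there is a set with $C^\infty$ data, $\mu(M)=k$, and $\sigma(M)>dk/4$.

**Proof.** Part (d) is Example 2.1. By Lemma 2.1, the other parts require only the construction of colorings.

**(a)** Put $k=\mu(M)$. If $k=1$, then $\Gamma$ is a sheet, so let $k\ge2$. Put $e=d-2$ and $\kappa(w)=(d-1)w-e$. We seek a coloring with $\kappa(k)$ colors. Let $Q$ be a nonempty subset of a fiber with $m(Q)\le w$. Unless $Q$ is a single point of weight $w$, we have

$$\sum_{q\in Q}\kappa(m(q))+e=(d-1)m(Q)-e(\#Q-1)\le\kappa(w).\tag{7}$$

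*Step 1. Lists.* A *slot* of $q\in\Gamma$ is a pair $(q,l)$ with $1\le l\le\kappa(m(q))$. Suppose that $q'\in\Gamma_z$ lies in the cluster of $q\in\Gamma_\zeta$. If $m(q')=m(q)$, the only *parent* of $(q',l)$ over $\zeta$ is $(q,l)$. Otherwise, all slots of $q$ are its parents.

An assignment of nonempty lists of colors to the slots over an open set $Y\subseteq M^0$ is *admissible* if the following conditions hold.

(L1) For $\zeta\in Y$ and all $z$ sufficiently near $\zeta$, the list of a slot over $z$ contains the lists of its parents over $\zeta$.

(L2) Over each $z\in Y$, any two lists are equal or disjoint, and a list shared by $b\ge2$ slots has at least $b+e$ elements.

*Step 2. Reduction to one stratum.* Enumerate the sets $\{z\mid\mu_\Gamma(z)=a,\ \#\Gamma_z=b\}$, $1\le b\le a\le k$, as $T_1,\dots,T_r$, by decreasing $a$ and, for equal $a$, by increasing $b$. By (P3), the sets $Y_i=T_i\cup\dots\cup T_r$ are open, and $T_i$ is closed in $Y_i$. The fibers over $T_1$ and $T_r$ are single points. By (7), the constant list $\{1,\dots,\kappa(k)\}$ is admissible over $Y_2$.

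We claim that, for $2\le i<r$, admissible lists over $Y_i$ can be shrunk to admissible lists with the following further property.

(L3) For each $\zeta\in T_i$, the points of $\Gamma_\zeta$ have neighborhoods in $\Gamma$ such that no color is listed in two of them.

Granting this, shrink the lists successively for $i=2,\dots,r-1$, leaving those outside $Y_i$ unchanged at stage $i$. Give each $q\in\Gamma|Y_2$ a color from the final list of $(q,1)$, and color the points over $T_1$ arbitrarily. By (L3), the closure of each color class is a sheet. This is the required coloring.

*Step 3. Coloring over the stratum.* Let $L$ be admissible over $Y_i$, and put $T=T_i$. Since $\mu_\Gamma=1$ on $R$, the set $T$ misses $R$. Thus (H2) gives $\dim T\le d-2=e$.

By (P3), over nearby points of $T$, each cluster is a single point of unchanged weight. The slots over $T$, regarded as a subset of $\Gamma\times\mathbb N$, therefore form a finite covering space of $T$. Lemma 2.2 applies with $u=0$. It gives nonempty sets $C(x)=\{c\mid x\in E_c\}\subseteq L(x)$, pairwise disjoint in each fiber, such that $C(x')\subseteq C(x)$ for $x'$ near $x$.

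*Step 4. Extension to a neighborhood.* For $\zeta\in T$, let $\delta_\zeta$ be the least distance between distinct points of $\Gamma_\zeta$, or $1$ if there is only one point. Choose a ball $V_\zeta\subseteq Y_i$ in $M^0$, with center $\zeta$ and radius $r_\zeta\le1$, so small that, over $V_\zeta$:

- (P3) applies, and the cluster of each $q\in\Gamma_\zeta$ lies at distance less than $\delta_\zeta/10$ from $q$;
- the inclusion in (L1) holds;
- $C(x')\subseteq C(x)$ for each slot $x'$ over $T\cap V_\zeta$ with parent $x$ over $\zeta$.

For a slot $x'$ over $V_\zeta$, let $L_\zeta(x')$ be the union of the sets $C(x)$ over its parents $x$ at $\zeta$. Then $L_\zeta\subseteq L$. Condition (L1) holds for $L_\zeta$, because a parent of a parent is a parent. For (L2), consider the cluster of $q\in\Gamma_\zeta$. If it is a single point of weight $m(q)$, its slots have disjoint lists. Otherwise, its slots share one list with at least $\kappa(m(q))$ elements, and (7) applies. Different clusters have disjoint lists. So $L_\zeta$ is admissible.

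We compare these assignments. Let $\zeta,\zeta^*\in T$ with $\zeta\in V_{\zeta^*}$, and let $z\in V_\zeta\cap V_{\zeta^*}$. Clusters give a weight-preserving bijection $q\mapsto q^*$ from $\Gamma_\zeta$ to $\Gamma_{\zeta^*}$, and $\delta_\zeta\le\frac65\delta_{\zeta^*}$. A point of $\Gamma_z$ in the cluster of $q$ lies within $\delta_{\zeta^*}/4$ of $q^*$, and hence belongs to the cluster of $q^*$. Therefore, over $z$, we have $L_\zeta\subseteq L_{\zeta^*}$, and the same slots share lists in both assignments.

Let $V'_\zeta$ be the ball of radius $r_\zeta/10$ about $\zeta$, and let $V=\bigcup_\zeta V'_\zeta$. For a slot $x$ over $z\in V$, put

$$L^*(x)=\bigcup\{L_\zeta(x)\mid z\in V'_\zeta\}.$$

Then $L^*\subseteq L$, and $L^*$ satisfies (L1). Fix $\zeta^0\in T$. Among the $\zeta$ for which $V'_\zeta$ meets $V'_{\zeta^0}$, choose $\zeta^*$ whose radius exceeds half the supremum of their radii. All these balls $V'_\zeta$ lie in $V_{\zeta^*}$, since $(2r_\zeta+2r_{\zeta^0}+r_{\zeta^*})/10<r_{\zeta^*}$. The comparison gives

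$$L_{\zeta^0}\subseteq L^*\subseteq L_{\zeta^*}\qquad\text{over }V'_{\zeta^0},$$

with the same slots sharing lists in all three. This proves (L2) and (L3) for $L^*$.

Finally, choose a neighborhood of $T$ that is closed in $Y_i$ and contained in $V$. Use $L^*$ over this neighborhood and $L$ elsewhere. Condition (L1) is retained, because the smaller lists are used on a closed set. Conditions (L2) and (L3) are retained as well. This proves the claim and (a).

**(b)** For $d=2$, equality follows from (a). Let $d=3$. We prove by induction on $k$ that, if $Y\subseteq M^0$ is open, $G$ is closed in $\Gamma|Y$, and $\mu_G\le k$, then $G$ has a $k$-coloring. For $k=1$, the set $G$ is a sheet.

Let $k\ge2$. By (P3), the set $\{z\mid\mu_G(z)=k,\ \#G_z=1\}$ is closed in $Y$. We may delete it from $Y$, since the points over it can afterwards be added to every color. Then $Z=\{\mu_G=k\}$ is closed in $Y$, and on $Z$ the fibers $G_z$ vary continuously and have at least two points. By Lemma 2.3, $G|Z$ splits.

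Enclose the two parts in disjoint open subsets of $G$. By properness, these cover $G|V$ for an open neighborhood $V$ of $Z$. Thus $G|V$ is the disjoint union of open and closed parts $G^1,G^2$, each meeting every fiber over $Z$. By (P2), $\mu_{G^1}+\mu_{G^2}=\mu_G$ on $V$. By upper semicontinuity, the sets

$$Z_a=\{z\in Z\mid\mu_{G^1}(z)=a,\ \mu_{G^2}(z)=k-a\},\qquad1\le a\le k-1,$$

are closed, and they have disjoint open neighborhoods $V_a\subseteq V$ on which $\mu_{G^1}\le a$ and $\mu_{G^2}\le k-a$. Apply the induction hypothesis to both parts over each $V_a$. This gives a coloring $S_1,\dots,S_k$ of $G$ over $V'=\bigcup_aV_a$.

Choose an open $W\supseteq Z$ whose closure $\overline W$ in $Y$ lies in $V'$. Then $G$ is the union of the closed sheet $S_k|\overline W$ and the closed set

$$G'=\big(G|(Y\setminus W)\big)\cup\big((S_1\cup\dots\cup S_{k-1})|\overline W\big).$$

On $W$, we have $\mu_{G'}\le k-1$ by (P1) and (P2). Off $W$, we have $\mu_{G'}\le\mu_G\le k-1$. So $G'$ has a $(k-1)$-coloring, which completes the induction.

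For the second assertion, local descriptions with $k$ inequalities give $\mu(M)\le k$, by (P1) and (P2).

**(c)** Locally, $M$ is diffeomorphic to $\mathbb R_+^j\times\mathbb R^{d-j}$, and $\Gamma$ is the disjoint union of its $j$ facets. Hence $\pi$ is locally injective, and $u(z)=\#\Gamma_z-1$ is $(d-1)$-thin on $M^0$. Apply Lemma 2.2 to $\pi$, with $e=d-1$ and all lists equal to $\{1,\dots,d\}$. Its hypothesis holds because $\#\Gamma_z+e-u(z)=d$. □

The inequalities obtained so far are of class $C^1$. If one starts from a system with few simultaneously binding inequalities, an explicit formula preserves higher differentiability too. It needs no constraint qualification.

**Theorem 2.2.** Let $M$ be given by (1) with $g_i\in C^r$, $1\le r\le\infty$. Suppose that $\#I(z)\le k$ on $M$, where $1\le k<s$. Then $M$ is defined by $h=0$ and $k$ inequalities of class $C^r$ such that, at each $z\in M$, the set of gradients of the binding inequalities is $\{Dg_i(z)\mid i\in I(z)\}$. In particular, MFCQ is preserved wherever it holds.

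**Proof.** The $(k+1)$st smallest of the numbers $g_i(z)$ is continuous, and it is positive on $M$. So there are a smooth $\lambda>0$ and an open $\Omega\supseteq M$ such that, at each point of $\Omega$, at most $k$ of the functions $f_i=\lambda g_i$ are less than $s+1$. Choose $C^\infty$ functions on $\mathbb R$ as follows:

- $\alpha$ has values in $[0,1]$, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$;
- $\beta$ is nonincreasing, vanishes on $[1,\infty)$, and has $\beta(0)=1$, $\beta'(0)=-1$;
- $\theta$ has values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $(-1,1)$.

For $i=1,\dots,s$ and $c=1,\dots,k$, put

$$\tau_i=1+\sum_{j<i}\alpha(f_j-i),\qquad \tilde g_c=\frac1\lambda\Big(1-\sum_{i=1}^s\theta(\tau_i-c)\,\beta(f_i)\Big).\tag{8}$$

At any point, at most one term of the last sum is nonzero. Indeed, suppose that the $i$th term is nonzero, so that $f_i<1$ and $\tau_i>c-1$, and let $i'>i$. Every index contributing positively to $\tau_i$ contributes $1$ to $\tau_{i'}$, and so does $i$ itself. Hence $\tau_{i'}\ge\lceil\tau_i\rceil+1\ge c+1$, and the term with index $i'$ vanishes.

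It follows that all $\tilde g_c$ are nonnegative where all $g_i$ are. On $\Omega$, the inequality $f_i<1$ implies $1\le\tau_i\le k$, and so $\theta(\tau_i-c)=1$ for some $c\in\{1,\dots,k\}$. For this $c$, the function $\tilde g_c$ is negative if $g_i<0$ and zero if $g_i=0$. The two systems therefore define the same set in $\Omega$.

Let $z\in M$ and $\tilde g_c(z)=0$. Then one index $i$ has $\theta(\tau_i(z)-c)=1$ and $g_i(z)=0$. The factor $\theta(\tau_i-c)$ is maximal at $z$. The other terms of the sum are nonnegative and vanish at $z$. All these functions have zero gradient there, so $D\tilde g_c(z)=Dg_i(z)$. By the preceding paragraph, every $i\in I(z)$ arises in this way. The replacement (4) removes any feasible points outside $\Omega$. □

**Corollary 2.1.** Let $n\ge2$, and let $M\ne\mathbb R^n$ be a polyhedron with nonempty interior. Then $\sigma(M)=\mu(M)$ is the largest number of facets through one point, and this number is attained with $C^\infty$ inequalities. In particular, $\sigma(M)=n$ for a simple polytope.

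For all $N>n\ge4$, there is a simple $n$-polytope which needs $N$ inequalities in every description satisfying LICQ, and also in every real-analytic MFCQ description.

**Proof.** The facet inequalities satisfy MFCQ, and $\#\Gamma_z$ is the number of facets through $z$. Lemma 2.1 gives the lower bound, and Theorem 2.2 gives the upper bound.

For the second assertion, take the polar of a cyclic polytope with $N$ vertices. It is simple, and any two of its $N$ facets meet (Ref. 12). Under LICQ, exactly one inequality binds at each relative interior point of a facet. By connectedness and continuity, one inequality vanishes on the whole facet. In an analytic description, some inequality vanishes on a relatively open part of the facet, and hence again on all of it.

In both cases, the gradient of this inequality is a positive multiple of the inner facet normal throughout the closed facet. So one inequality cannot serve two facets that meet. □

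## 3. Concluding Remarks

The density theorem of Ref. 1 enters twice. It ensures that every boundary point carries a limiting normal, and it bounds the dimension of the strata in the proof of Theorem 2.1(a) by $d-2$.

The saving over LICQ has a simple source. Under MFCQ, two inequalities may coincide on an open piece of the boundary, so that one can take over from the other in the middle of a facet. LICQ forbids this. Example 2.1 shows that, from dimension four on, such exchanges can be forced along the edges of the set, where they cost additional inequalities.

Two questions remain open. For $d\ge4$, the supremum of $\sigma(M)/\mu(M)$ lies between $\frac12(\lfloor d/2\rfloor+1)$ and $d-1$, and we do not know its value. Also, Theorem 2.1(a)–(c) produces only $C^1$ inequalities, even from smoother data. Its $C^2$ counterpart would have to take curvature into account.
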